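\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\Gr{{\rm Gr}}
\def\AW{(${\bf W^*}$)}
\def\AB{($\underline{\bf B}$)}

\title{Baire Classes of Average-Cost Optimal Policies for Markov Decision Processes with Weakly Continuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how discontinuous a nonrandomized stationary average-cost optimal policy may have to be. Feinberg, Kasyanov, and Zadoianchuk proved that a Borel one exists if transition probabilities are weakly continuous, costs satisfy a semi-continuity and compactness condition, some average cost is finite, and the relative discounted values have a finite lower limit at each state. We show that: (i) under these assumptions there is a stationary optimal policy of Baire class 2, and class 1 may be impossible even for a deterministic model with a compact state space, two actions, continuous data, and uniformly bounded relative values; (ii) if the relative values in such models are allowed to grow at any prescribed rate, however slow, then every countable ordinal occurs as the least class of a stationary optimal policy; and (iii) a two-action model on the circle with real-analytic data has optimal stationary decision rules, none of which is Lebesgue measurable.
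\end{abstract}

\section{Introduction}

This paper studies the regularity of stationary optimal policies for average-cost Markov Decision Processes (MDPs). Feinberg, Kasyanov, and Zadoianchuk~\cite{FKZ} proved that such policies exist under a continuity assumption \AW\ and a boundedness assumption \AB. The latter requires the relative discounted values $u_\alpha(x)$ to have a finite lower limit as the discount factor $\alpha$ tends to 1. Their policy comes from the Arsenin--Kunugui theorem, which says only that it is Borel. They also showed that optimal actions can be approximated, state by state, by discount-optimal actions. We ask how many passages to the limit are needed to obtain an optimal policy as a whole. In other words, what is the least Baire class of a stationary optimal policy?

Our results are: (i) the sharp bound 2 under Assumptions \AW\ and \AB\ (Theorems~\ref{t:upper} and~\ref{t:lower}); (ii) a dichotomy showing that no weaker growth restriction on $u_\alpha$ gives any bound (Theorem~\ref{t:main}); and (iii) a smooth model in which stationary optimality is possible, but only by nonmeasurable rules (Theorem~\ref{t:circle}). As in~\cite{FKZ}, stationary policies are nonrandomized unless we say otherwise.

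Bounds on relative values have long been used to construct optimal policies; see Ross~\cite{Ross68}, Sennott~\cite{Sen}, and Sch\"al~\cite{Sch}. After~\cite{FKZ}, further conditions for optimality inequalities and equations were given by Feinberg and Liang~\cite{FL}, Yu~\cite{Yu1}, and Feinberg, Kasyanov, and Paliichuk~\cite{FKP}. The policies in this literature are asserted to be Borel or universally measurable. When the optimality inequality has a continuous solution, the sets of actions satisfying it are upper semi-continuous in the state, and the selection theorem of Kuratowski and Ryll-Nardzewski~\cite{KRN} gives class 1. The solution constructed in~\cite{FKZ} is only lower semi-continuous. Our upper bound for this case is an elementary variant of classical selection arguments. The main work is in the lower bounds, for which we know of no earlier counterparts.

Measurability obstructions are well known for models without continuity. Blackwell~\cite{Bla} used a non-Borel projection to rule out Borel $\varepsilon$-optimal policies, and Blackwell and Ramakrishnan~\cite{BR} showed that stationary plans can be inadequate in Borel gambling problems. Yu~\cite{Yu2} develops the average-cost theory with universally measurable policies. For discounted costs, compactness and continuity remove these obstructions; Maitra~\cite{Mai}. We show that for average costs they do not, even when the optimal average cost is constant.

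To be specific, consider deterministic models with a compact state space, two actions, and continuous data, for which $u_\alpha(x)\le\psi(\alpha)$ for a given function $\psi\ge1$. All of them have discount-optimal policies of class 1. If $\liminf_{\alpha\uparrow1}\psi(\alpha)<\infty$, the least class of an average-cost optimal stationary policy takes exactly the values 0, 1, and 2. Otherwise it takes every countable ordinal value. Thus the lower limit in Assumption \AB, which distinguishes that assumption from Sch\"al's, marks the exact boundary between the two cases. The same construction shows that no Borel condition imposed at each state can be necessary and sufficient for the existence of a stationary optimal policy (Corollary~\ref{c:nogo}).

Two devices are borrowed. The increasingly cheap waiting actions in Section~\ref{s:unb} come from classical countable-state counterexamples; see Ross~\cite[Chapter V]{Ross83}. The pair of reflections in Section~\ref{s:ex} is the mechanism behind Laczkovich's closed set without a measurable matching~\cite{Lac}. Related ergodic arguments were used by Simon~\cite{Sim} and Levy~\cite{Lev} to rule out measurable equilibria in games with several players.

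\section{Model Description}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces. The nonempty sets $A(x)$ of available actions have a Borel graph $\Gr(A)$ that contains the graph of a Borel mapping. The cost $c:\Gr(A)\to(-\infty,+\infty]$ is Borel and bounded below, and $q(dy|x,a)$ is a Borel transition probability. We write $Qg(x,a)=\int g(y)q(dy|x,a)$ and $\N=\{0,1,\ldots\}$.

Policies are Borel and may be randomized and history-dependent. For a policy $\pi$ and $\alpha\in[0,1)$, let
\[
v_N^\pi(x)=\E_x^\pi\sum_{t<N}c(x_t,a_t),\qquad
v_\alpha^\pi(x)=\E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad
w^\pi(x)=\limsup_{N\to\infty}\frac{v_N^\pi(x)}{N}.
\]
The infima of $v_\alpha^\pi$ and $w^\pi$ over all policies are $v_\alpha$ and $w$. Set
\[
w^*=\inf_xw(x),\qquad m_\alpha=\inf_xv_\alpha(x),\qquad u_\alpha=v_\alpha-m_\alpha .
\]
A policy is \emph{optimal} if $w^\pi=w$ on $\X$, and \emph{discount-optimal} if $v^\pi_\alpha=v_\alpha$ on $\X$.

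A \emph{stationary rule} is any mapping $\phi:\X\to\A$ with $\phi(x)\in A(x)$ for all $x$. A \emph{stationary policy} is a Borel stationary rule. If all the measures $q(\cdot|x,a)$ have finite supports, a stationary rule can reach only countably many states from a given state. In this case $w^\phi$ and the optimality of $\phi$ make sense without measurability.

We use the notation $\Sigma^0_\xi$, $\Pi^0_\xi$, $\Delta^0_\xi$ for the Borel hierarchy. For a countable ordinal $\xi$, a mapping between separable metric spaces is of (Baire) \emph{class $\xi$} if preimages of open sets belong to $\Sigma^0_{\xi+1}$. Class 0 means continuity, and class 1 means that these preimages are $F_\sigma$ sets. A pointwise limit of a sequence of mappings of class $\xi$ is of class $\xi+1$. By Baire's theorem, the restriction of a mapping of class 1 to a nonempty compact set has a point of continuity. See Kechris~\cite[Section 24]{Kec} for these facts.

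If an MDP has a stationary optimal policy, let $\kappa$ be the least class of such a policy.

\section{General Assumptions and Auxiliary Results}

The following two assumptions are from~\cite{FKZ}.

\medskip\noindent\textbf{Assumption \AW.}
(i) The function $c$ is lower semi-continuous and bounded below.
(ii) If $x_n\to x$ in $\X$, $a_n\in A(x_n)$, and $\sup_nc(x_n,a_n)<\infty$, then $\{a_n\}$ has a limit point in $A(x)$.
(iii) The transition probability $q$ is weakly continuous on $\Gr(A)$.

\medskip\noindent\textbf{Assumption \AB.}
$w^*<\infty$, and $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$ for all $x\in\X$.

\medskip
Let $A_\alpha(x)=\{a\in A(x):c(x,a)+\alpha Qv_\alpha(x,a)=v_\alpha(x)\}$. Let
\[
L=\bigcap_{\beta<1}\ \overline{\bigcup_{\beta\le\alpha<1}\Gr(A_\alpha)}\subseteq\X\times\A,
\qquad u(x)=\liminf_{\alpha\uparrow1,\ y\to x}u_\alpha(y).
\]

\begin{theorem}[{\cite[Theorems 4.1, 5.2, and 6.1]{FKZ}}]\label{t:FKZ}
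Under Assumption \AW, the function $v_\alpha$ is lower semi-continuous and the sets $A_\alpha(x)$ are nonempty. A stationary policy is discount-optimal if and only if it selects from these sets. If Assumption \AB\ also holds, then $w\equiv w^*$, the function $u$ is finite, nonnegative, and lower semi-continuous, and all the sets
\[
A^{app}(x)=\{a\in A(x):\ (x,a)\in L,\ \ c(x,a)+Qu(x,a)\le w^*+u(x)\}
\]
are nonempty.
\end{theorem}

The lower bounds in Sections~\ref{s:avg} and~\ref{s:unb} are proved within a small family of models. Let $\D$ consist of the MDPs for which $\X$ is homeomorphic to a compact subset of $\R$, $A(x)=\{0,1\}$ for all $x$, the cost $c$ is real-valued and continuous, and $q(\cdot|x,a)=\delta_{f(x,a)}$ for a continuous mapping $f$. Every compact subset of a countable product of countable compact metric spaces embeds in the Cantor set, so it is an admissible state space. Models in $\D$ satisfy Assumption \AW, and $w^*<\infty$ for them. For a function $\psi:[0,1)\to[1,\infty)$, let $\D(\psi)$ consist of the models in $\D$ with
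\[
u_\alpha(x)\le\psi(\alpha),\qquad x\in\X,\ \alpha\in[0,1).
\]

The next lemma replaces the Arsenin--Kunugui theorem.

\begin{lemma}\label{l:sel}
Let $\eta:\Gr(A)\to(-\infty,+\infty]$ satisfy Assumptions \AW(i,ii) in place of $c$. Let $r:\X\to\R$ be lower semi-continuous, and suppose that for each $x$ there is $a\in A(x)$ with $\eta(x,a)\le r(x)$. Then there are stationary policies $\phi_0,\phi_1,\ldots$ of class 1 that converge pointwise to a stationary policy $\phi$ and satisfy
\[
\eta(x,\phi_n(x))\le r(x)+2^{-n},\qquad \eta(x,\phi(x))\le r(x),\qquad x\in\X.
\]
The policy $\phi$ is of class 2. It is of class 1 if $r$ is continuous.
\end{lemma}

\begin{proof}
Let $g$ be a continuous mapping of the Cantor set $C\subset[0,1]$ onto a metrizable compactification of $\A$. The set
\[
H=\{(x,t,s)\in\X\times\R\times C:\ g(s)\in A(x),\ \eta(x,g(s))\le t\}
\]
is closed. Indeed, if points $(x_n,t_n,s_n)\in H$ converge to $(x,t,s)$, then (ii) gives $g(s)\in A(x)$, and (i) gives $\eta(x,g(s))\le t$. Hence the function
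\[
\tau(x,t)=\min\{s\in C:(x,t,s)\in H\},\qquad t\ge r(x),
\]
is well defined, lower semi-continuous, and nonincreasing in $t$. Put
\[
r_n=2^{-n}\lceil2^nr\rceil,\qquad \phi_n(x)=g(\tau(x,r_n(x))),\qquad \phi(x)=g(\tau(x,r(x))).
\]
The required inequalities hold by the definition of $H$. Since $r_n\downarrow r$, monotonicity and lower semi-continuity of $\tau$ give $\tau(x,r_n(x))\to\tau(x,r(x))$. Thus $\phi_n\to\phi$.

The sets $\{r_n=k2^{-n}\}=\{(k-1)2^{-n}<r\le k2^{-n}\}$, $k\in\Z$, are $F_\sigma$ and cover $\X$. On each of them the function $\tau(x,r_n(x))$ is lower semi-continuous, so its preimages of open sets are relatively $F_\sigma$. Therefore $\phi_n$ is of class 1, and $\phi$ is of class 2. If $r$ is continuous, then $\tau(x,r(x))$ is lower semi-continuous on $\X$, and $\phi$ is of class 1.
\end{proof}

Let $Z=\{0,1\}^\N$. A \emph{uniformization} of a set $G\subseteq Z\times Z$ is a mapping $b:Z\to Z$ such that $(z,b(z))\in G$ for all $z\in Z$. The following facts are classical.

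\begin{lemma}\label{l:dst}
(a) For every countable ordinal $\xi\ge1$ there is a mapping $b:Z\to Z$ with a $G_\delta$ graph that is of class $\xi$ and of no smaller class.

(b) There is a $G_\delta$ set $G\subseteq Z\times Z$ that has a uniformization but no Borel uniformization.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Expected Total Discounted Costs}

We first record the answer for discounted costs, for comparison with average costs.

\begin{theorem}\label{t:disc}
Let Assumption \AW\ hold, let $\alpha\in[0,1)$, and let $v_\alpha$ be finite. Then there is a stationary discount-optimal policy of class 2, and this bound is sharp. If $v_\alpha$ is continuous, as it is for all models in $\D$, then there is one of class 1.
\end{theorem}

\begin{proof}
The function $Qv_\alpha$ is lower semi-continuous and bounded below. So Lemma~\ref{l:sel} applies to $\eta=c+\alpha Qv_\alpha$ and $r=v_\alpha$. Iterating the inequality $\eta(x,\phi(x))\le v_\alpha(x)$ gives $v_\alpha^\phi\le v_\alpha$. For a model in $\D$, value iterations are continuous and converge uniformly, so $v_\alpha$ is continuous.

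For sharpness, let $\X=[0,1]$, $A(x)=\{0,1\}$, and $q(\cdot|x,a)=\delta_x$. Take disjoint countable dense sets $\{x^a_1,x^a_2,\ldots\}$, $a=0,1$. Put $c(x^a_n,a)=-1/n$, and $c=0$ elsewhere. Assumption \AW\ holds. A stationary discount-optimal policy must choose $a$ at $x^a_n$, so it has no point of continuity.
\end{proof}

\section{Average Costs Per Unit Time}\label{s:avg}

In this section we show that the bound 2 also holds for average costs. Unlike the discounted bound, it is attained within $\D$.

\begin{theorem}\label{t:upper}
Let Assumptions \AW\ and \AB\ hold. There are stationary policies $\phi_0,\phi_1,\ldots$ of class 1, converging pointwise to a stationary policy $\phi$, such that:

(a) $\phi$ is optimal, is of class 2, and satisfies $\phi(x)\in A^{app}(x)$ for all $x$;

(b) $w^{\phi_n}\le w^*+2^{-n}$ for all $n$;

(c) the Markov policy that uses $\phi_t$ at time $t$ is optimal;

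(d) if $u$ is continuous, then $\phi$ is of class 1.
\end{theorem}

\begin{proof}
Let $\eta=c+Qu$ on $\Gr(A)\cap L$, and $\eta=+\infty$ on the rest of $\Gr(A)$. Since $L$ is closed, $\eta$ is lower semi-continuous. Since $\eta\ge c$, it satisfies Assumption \AW(ii). By Theorem~\ref{t:FKZ}, Lemma~\ref{l:sel} applies with $r=w^*+u$. Let $\pi$ be the Markov policy in (c). Iterating the inequalities of the lemma and using $u\ge0$, we get
\[
v_N^\phi\le Nw^*+u,\qquad v_N^{\phi_n}\le N(w^*+2^{-n})+u,\qquad v_N^\pi\le Nw^*+u+2.
\]
All the statements follow.
\end{proof}

\begin{theorem}\label{t:lower}
There is a model in $\D$ such that $u_\alpha(x)\le1$ for all $x$ and $\alpha$, the average-cost optimality equation has a bounded Borel solution, and $\kappa=2$. This model has no randomized stationary optimal policy of class 1 either. In particular, none of its stationary optimal policies is a pointwise limit of continuous randomized stationary policies.
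\end{theorem}

Here a randomized stationary policy is identified with its probability of choosing action 1. We construct the model and prove a lemma before proving the theorem. The idea is to charge a discontinuous penalty in installments. Each installment is continuous, and the schedule of unpaid installments is part of the state.

Let $Y=(\N\cup\{\infty\})^\N$, where $\N\cup\{\infty\}$ is the one-point compactification of $\N$. Let $\sigma$ denote the left shift on sequences. For $y\in Y$, let $n_1<n_2<\cdots$ be the indices $n$ with $y_n=n$, and let $\ell(y)\in\N\cup\{\infty\}$ be their number. For $a\in\{0,1\}$ put $e_0(a)=e_\infty(a)=0$ and
\[
e_j(a)=\begin{cases}0,&\text{if } a\equiv j\pmod 2,\\ 2^{-j},&\text{otherwise},\end{cases}\qquad 1\le j<\infty .
\]
Define $d(y,a)\in\R^\N$ by
\[
d_{n_j}(y,a)=e_j(a)-e_{j-1}(a),
\]
with all other coordinates equal to zero. Then
\begin{equation}\label{e:d}
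|d_{n_j}(y,a)|\le2^{1-j},\qquad \sum_nd_n(y,a)=e_{\ell(y)}(a).
\end{equation}
The coordinate $d_n$ depends only on $a$ and on which of the clopen conditions $y_i=i$, $i\le n$, hold. Hence $d$ is continuous in the product topology. For $x=(y,z)\in Y\times\R^\N$ define the continuous mappings
\[
f(x,a)=\bigl(\sigma y,\ \sigma(z+d(y,a))\bigr),\qquad c(x,a)=z_0+d_0(y,a).
\]
Thus $z_n$ is the amount already scheduled for payment $n$ steps from now.

We restrict the states so that the total unpaid amount stays bounded. Define finite words over $\N$, called \emph{blocks}, as follows. The one-letter word $0$ is the block of level 1. If $W$ is a block of level $j$ and $k\ge1$, then $k$ copies of $W$ followed by the single letter $k|W|$ form a block $W[k]$ of level $j+1$. Here $|W|$ is the length of $W$. The last letter of every block equals its length minus one. Put
\[
x_W=(WWW\cdots,\ 0).
\]
Let $\X$ be the closure of the set of states reachable from the points $x_W$, where $W$ ranges over all blocks. By continuity, $f$ maps $\X\times\{0,1\}$ into $\X$.

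\begin{lemma}\label{l:blocks}
This model belongs to $\D$, and $\sum_n|z_n|\le2$ for all $(y,z)\in\X$. If $W$ is a block of level $J$, then $\ell(WWW\cdots)=J$, and every sequence of $|W|$ actions leads from $x_W$ back to $x_W$.
\end{lemma}

\begin{proof}
Let $y=WWW\cdots$. For $j\le J$, the copies of the level-$j$ block from which $y$ is built occupy pairwise disjoint intervals of $\N$. Call them intervals of level $j$. Induction on $J$ gives two facts. First, every position $m$ is the right endpoint of exactly one of these intervals, over all levels, namely $[m-y_m,m]$. Second, an interval of level $j>1$ begins with a shorter interval of level $j-1$.

By the first fact, $(\sigma^ty)_n=n$ if and only if $[t,t+n]$ is one of the intervals. By the second, the $j$th smallest such $n$ corresponds to an interval of level $j$. In particular, $\ell(y)=J$. Moreover, along a trajectory from $x_W$, each interval $[t,m]$ of level $j$ produces exactly one installment. It equals $e_j(a_t)-e_{j-1}(a_t)$, is scheduled at time $t$, and is paid at time $m$. There are no other installments.

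At a time $t\ge1$, the nonzero coordinates of $z$ therefore correspond to distinct intervals containing both $t-1$ and $t$. There is at most one such interval of each level, and there is none when $t=|W|$. This proves the return to $x_W$. It also shows that
\[
\sum_n|z_n|\le\sum_{j\ge1}2^{1-j}=2,\qquad z_n\in\{0\}\cup\{\pm2^{-j}:j\ge1\}.
\]
Both properties are preserved under coordinatewise limits. So they hold on $\X$, and $\X$ is a closed subset of a countable product of countable compact metric spaces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For $x=(y,z)\in\X$ let $h(x)=\sum_nz_n$. This function is Borel, and $|h|\le2$. By~\eqref{e:d},
\begin{equation}\label{e:acoe}
c(x,a)+h(f(x,a))=h(x)+e_{\ell(y)}(a).
\end{equation}
Since $\min_ae_j(a)=0$ for all $j\in\N\cup\{\infty\}$, the function $h$ solves the optimality equation $h=\min_a[c+Qh]$.

Summing~\eqref{e:acoe} shows that all partial sums of costs are at least $-4$. They are at most $4$ if actions with $e_{\ell(y)}(a)=0$ are used. A discounted cost is a convex combination of these partial sums. Hence $w\equiv0$, $|v_\alpha|\le4$, and $u_\alpha\le8$. Dividing $c$ and $h$ by 8 gives the stated bound and does not change the optimal policies.

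Let $W$ be a block of level $J$. By Lemma~\ref{l:blocks} and~\eqref{e:acoe}, a cycle of length $|W|$ from $x_W$ that starts with action $a$ costs at least $e_J(a)$, before rescaling. A stationary optimal policy, randomized or not, must therefore choose the action $J\bmod2$ at $x_W$ with probability one.

The block $W[k]$ has level $J+1$, and $x_{W[k]}\to x_W$ as $k\to\infty$. Let $F$ be the closure of the set of all points $x_W$. The points of even level and the points of odd level are both dense in the compact set $F$. Thus the restriction of a stationary optimal policy to $F$ has no point of continuity, and the policy is not of class 1. Theorem~\ref{t:upper} now gives $\kappa=2$.
\end{proof}

\section{Unbounded Relative Values}\label{s:unb}

The following theorem describes the possible values of $\kappa$ for every growth restriction on the relative values.

\begin{theorem}\label{t:main}
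Let $\psi:[0,1)\to[1,\infty)$ be an arbitrary function.

(a) If $\liminf_{\alpha\uparrow1}\psi(\alpha)<\infty$, then every model in $\D(\psi)$ has a stationary optimal policy, and the values of $\kappa$ on $\D(\psi)$ are exactly $0$, $1$, and $2$.

(b) If $\lim_{\alpha\uparrow1}\psi(\alpha)=\infty$, then every countable ordinal is the value of $\kappa$ for some model in $\D(\psi)$. In addition, some model in $\D(\psi)$ has an optimal stationary rule but no Borel one. All these models can be chosen with $w\equiv0$.
\end{theorem}

To prepare the proof, suppose that $\psi(\alpha)\to\infty$ as $\alpha\uparrow1$. With $\inf\emptyset=+\infty$, put
\[
\lambda_n=\min\Bigl\{\frac1{n+1},\ \inf\{1-\alpha:\psi(\alpha)<n+1\}\Bigr\},\quad n\in\N,\qquad\lambda_\infty=0.
\]
The numbers $\lambda_n$, $n\in\N$, are positive and nonincreasing, they tend to zero, and
\begin{equation}\label{e:lambda}
\lambda_n\le1-\alpha\qquad\text{for } n=\lfloor\psi(\alpha)\rfloor .
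\end{equation}

\begin{lemma}\label{l:code}
Let $\psi(\alpha)\to\infty$ as $\alpha\uparrow1$, and let $G\subseteq Z\times Z$ be a $G_\delta$ set. There is a model in $\D(\psi)$ with $w\equiv0$ such that:

(a) every optimal stationary rule determines a uniformization of $G$, which is of class $\xi$ if the rule is of class $\xi$;

(b) every uniformization of $G$ determines an optimal stationary rule, which is of class $\xi$ if the uniformization is of class $\xi\ge1$.
\end{lemma}

\begin{proof}
In the model below, the state contains a fixed parameter $z\in Z$. The decision-maker writes a binary sequence $y$, and the cost of writing tends to zero exactly when $(z,y)\in G$.

\emph{The model.} Write $G=\bigcap_kG_k$, where $Z\times Z=G_0\supseteq G_1\supseteq\cdots$ are open. Let $S$ be the set of finite binary words. Let $[s]\subseteq Z$ be the set of sequences beginning with $s\in S$, and let $y|n$ be the prefix of $y$ of length $n$. For a word $s$ of length $n$, put
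\[
k(z,s)=\max\{k\le n:\ [z|n]\times[s]\subseteq G_k\}.
\]
This function is locally constant in $z$. The sequence $k(z,y|n)$ is nondecreasing in $n$, and
\begin{equation}\label{e:k}
\lim_{n\to\infty}2^{-k(z,y|n)}=0\quad\Longleftrightarrow\quad(z,y)\in G.
\end{equation}

Let $\overline S=S\cup\{\infty\}$ be the one-point compactification of the discrete set $S$, with the conventions $|\infty|=\infty$ and $\infty a=\infty$. Let $R=\{0\}\cup\{2^{-k}:k\in\N\}$. Define $r_{z,s}\in R^S$ by $r_{z,s}(t)=2^{-k(z,st)}$, $t\in S$. For $r\in R^S$ and $a\in\{0,1\}$, put $r^a(t)=r(at)$, so that $r_{z,s}^a=r_{z,sa}$. The state space is
\[
\X=\{(z,s,r,i)\in Z\times\overline S\times R^S\times\{0,1,2\}:\ s=\infty\ \text{ or }\ r=r_{z,s}\}.
\]
It is closed in the product, because finite words are isolated in $\overline S$ and $r_{z,s}$ is continuous in $z$. The coordinate $r$ serves only to make the cost continuous at $s=\infty$. We omit it from the notation when $s$ is finite. The transitions and costs at $(z,s,r,i)$ are as follows.
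\[
\begin{array}{c|c|l|c|l}
i&\text{action}&\text{next state}&\text{cost}&\text{meaning}\\ \hline
0&0&(z,s,r,0)&\lambda_{|s|}&\text{wait}\\
0&1&(z,s,r,1)&r(\emptyset)&\text{continue}\\
1&0&(z,\emptyset,r_{z,\emptyset},0)&r(\emptyset)&\text{restart}\\
1&1&(z,s,r,2)&r(\emptyset)&\text{continue}\\
2&a&(z,sa,r^a,0)&r(\emptyset)&\text{write }a
\end{array}
\]
All these mappings are continuous, so the model belongs to $\D$.

\emph{Relative values.} The costs lie in $[0,1]$, and waiting at $s=\infty$ is free. Thus $m_\alpha=0$. For $n\ge1$, from any state one can write $n$ letters in at most $3n$ steps and then wait forever. Therefore
\[
0\le w\le\lambda_n,\qquad v_\alpha\le3n+\frac{\lambda_n}{1-\alpha}.
\]
Hence $w\equiv0$, and~\eqref{e:lambda} gives $u_\alpha\le4\psi(\alpha)$. After division of the costs by 4, the model belongs to $\D(\psi)$. This does not affect optimality, and we keep the original costs below.

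\emph{Proof of (a).} Let $\phi$ be an optimal stationary rule, and start at $(z,\emptyset,0)$. All reachable states have a finite word $s$, so all the costs incurred are positive. If $\phi$ ever waits or restarts, the trajectory is eventually periodic and has a positive average cost. So $\phi$ does neither, and it writes an infinite sequence $b(z)$. Its average cost is $\lim_n2^{-k(z,b(z)|n)}$. By~\eqref{e:k}, $(z,b(z))\in G$. For $s=s_0\cdots s_{n-1}$,
\[
b^{-1}([s])=\bigcap_{m<n}\{z:\ \phi(z,s|m,2)=s_m\}.
\]
Thus $b$ is of class $\xi$ whenever $\phi$ is.

\emph{Proof of (b).} Let $b$ be a uniformization of $G$. For finite $s$ put
\[
\phi(z,s,0)=1,\qquad \phi(z,s,1)={\bf 1}\{b(z)\in[s]\},\qquad\phi(z,s,2)=b(z)_{|s|}.
\]
For $s=\infty$, use the actions $0,1,0$ when $i=0,1,2$, respectively. From a state with $s=\infty$, the costs vanish after at most two steps. From any other state, the rule restarts at most once and then writes the letters of $b(z)$. By~\eqref{e:k}, $\phi$ is optimal.

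The states with given $s\in\overline S$ and $i$ form a closed set, and there are countably many such sets. If $b$ is of class $\xi$, then so is the restriction of $\phi$ to each of them. For $\xi\ge1$, closed sets belong to $\Sigma^0_{\xi+1}$, and hence $\phi$ is of class $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Models in $\D(\psi)$ satisfy Assumptions \AW\ and \AB, so $\kappa\le2$ by Theorem~\ref{t:upper}. Zero costs give $\kappa=0$. The model with $\X=[-1,1]$, $f(x,a)=x$, $c(x,0)=\max\{x,0\}$, and $c(x,1)=\max\{-x,0\}$ has $u_\alpha\equiv0$ and $\kappa=1$. Theorem~\ref{t:lower} gives $\kappa=2$.

(b) Zero costs again give $\kappa=0$. For $\xi\ge1$, apply Lemma~\ref{l:code} to the graph of the mapping in Lemma~\ref{l:dst}(a). This graph has only one uniformization, so $\kappa=\xi$. Finally, apply Lemma~\ref{l:code} to the set in Lemma~\ref{l:dst}(b). The resulting model has an optimal stationary rule. A Borel one would be of some countable class and would give a Borel uniformization.
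\end{proof}

The complexity in (b) is due to exact optimality. For a model in $\D(\psi)$, a stationary discount-optimal policy $\phi_\alpha$ satisfies
\[
c(x,\phi_\alpha(x))+Qu_\alpha(x,\phi_\alpha(x))\le u_\alpha(x)+(1-\alpha)(m_\alpha+\psi(\alpha)).
\]
Also, $\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha\le w^*$; see~\cite[Lemma 1.2]{Sch}. So, if $(1-\alpha)\psi(\alpha)\to0$, the average costs of the class 1 policies of Theorem~\ref{t:disc} converge to $w^*$ uniformly in the state.

We next apply the construction to conditions for the existence of optimal policies. Fix the state space and transitions of a model in $\D$, and let $c$ vary in the Banach space $\mathcal C=C(\X\times\{0,1\})$. Since $u_\alpha(x)$ is jointly continuous in $(\alpha,x,c)$, Assumption \AB\ has the form
\begin{equation}\label{e:form}
(x,c)\in P\quad\text{for all }x\in\X,
\end{equation}
where $P\subseteq\X\times\mathcal C$ is Borel. One may try to weaken it, within this form, until it becomes necessary. This is impossible.

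\begin{corollary}\label{c:nogo}
There are a state space and transitions of a model in $\D$ for which the set of costs $c\in\mathcal C$ admitting a stationary optimal policy is not coanalytic. In particular, this set is not described by any condition~\eqref{e:form} with Borel $P$.
\end{corollary}

\begin{proof}
Take a $G_\delta$ set $G\subseteq Z\times Z$ whose projection $E$ on the first coordinate is not coanalytic; see~\cite[Section 14]{Kec}. Consider the model of Lemma~\ref{l:code} for any admissible $\psi$, and let $\rho$ be a metric on $Z$. For $z^*\in Z$, obtain $c_{z^*}$ by replacing the waiting cost with $\max\{\lambda_{|s|}-\rho(z,z^*),0\}$. The mapping $z^*\mapsto c_{z^*}$ is continuous, and $w\equiv0$ for each of these costs.

On the states with $z\ne z^*$, it is optimal to write zeros until waiting becomes free, and then to wait. This rule is Borel. On the states with $z=z^*$ the costs are unchanged. By the proof of Lemma~\ref{l:code}, a stationary optimal policy exists on these states if and only if $z^*\in E$. Thus $E$ is a continuous preimage of the set of costs in question, which is therefore not coanalytic. Every condition~\eqref{e:form} defines a coanalytic set.
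\end{proof}

\section{Illustrative Example}\label{s:ex}

Non-Borel uniformizations are usually handled by allowing universally measurable policies. In the following example this does not help, although the data are smooth.

Let $\X=\R/\Z$ and $A(x)=\{0,1\}$. Fix an irrational $\theta$ and consider the reflections
\[
R_0x=-x,\qquad R_1x=\theta-x.
\]
Let $p:\X\to[0,1]$ be a Lipschitz function that vanishes exactly at $0$, for instance $p(x)=\sin^2\pi x$. Put
\begin{equation}\label{e:circle}
c(x,a)=p(x),\qquad q(\cdot|x,a)=(1-p(x))\,\delta_x+p(x)\,\delta_{R_ax}.
\end{equation}
This model satisfies Assumption \AW.

\begin{theorem}\label{t:circle}
For the model~\eqref{e:circle}, the following statements hold:

(a) $w\equiv0$, and there is an optimal stationary rule;

(b) if a stationary rule $\phi$ is Lebesgue measurable, then $w^\phi(x)>0$ for almost all $x$;

(c) if a stationary rule $\phi$ has the Baire property, then $w^\phi(x)>0$ outside a meager set;

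(d) for every $\psi:[0,1)\to[1,\infty)$ with $\lim_{\alpha\uparrow1}\psi(\alpha)=\infty$, the function $p$ can be chosen infinitely differentiable and such that $u_\alpha(x)\le3\psi(\alpha)$ for all $x$ and $\alpha$.
\end{theorem}

\begin{proof}
Fix a stationary rule $\phi$, and let $F(x)=R_{\phi(x)}x$. At each step the process makes a jump from $x_t$ to $F(x_t)$ with probability $p(x_t)$. We count it as a jump even if $F(x_t)=x_t$. Let $J_N$ be the number of jumps in the first $N$ steps. For every bounded function $g$,
\begin{equation}\label{e:jumps}
\E_x^\phi\sum_{k<J_N}g(F^kx)=\E_x^\phi\sum_{t<N}p(x_t)g(x_t).
\end{equation}
In particular, $v_N^\phi(x)=\E_x^\phi J_N$. Let
\[
E=\{x:\ \phi(F^{k+1}x)\ne\phi(F^kx)\text{ for all }k\ge0\}.
\]
We claim that
\begin{equation}\label{e:E}
E\subseteq\{x:w^\phi(x)=0\}\subseteq E\cup\Z\theta .
\end{equation}

Let $x\in E$. The even and odd terms of $\{F^kx\}$ are orbits of rotations by $\theta$ or $-\theta$, so this sequence is equidistributed. For $M>0$, let $g=\min\{1/p,M\}$, with $g(0)=M$, and let $I_M=\int g\,dx$. Since $g$ is continuous, there is a constant $K$ such that $\sum_{k<j}g(F^kx)\ge jI_M/2-K$ for all $j$. Since $pg\le1$, formula~\eqref{e:jumps} gives $v_N^\phi(x)\le2(N+K)/I_M$. Thus $w^\phi(x)\le2/I_M$. As $p$ is Lipschitz and $p(0)=0$, we have $I_M\to\infty$ as $M\to\infty$. Hence $w^\phi(x)=0$.

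Now let $x\notin E\cup\Z\theta$. Some reflection is used twice in succession, so $F^{k+2}x=F^kx$ for some $k$. The process therefore stays in a finite set. This set does not contain $0$, because both reflections preserve the complement of $\Z\theta$. Hence $w^\phi(x)>0$, and~\eqref{e:E} is proved.

(a) Join $x$ and $R_ax$ by an edge labeled $a$. Every vertex has exactly one edge of each label, possibly a loop. The component of $x$ contains $x+\Z\theta$, so it is infinite. Each component is therefore either a two-sided infinite path or a ray with a loop at its endpoint, and the labels alternate along it. Orient each ray away from its endpoint. Using the axiom of choice, choose a direction on each two-sided path. Let $\phi(x)$ be the label of the edge leaving $x$. Then $E=\X$, and $w^\phi\equiv0$ by~\eqref{e:E}. Each component is countable, so $\phi$ agrees on it with a Borel stationary policy. Thus $w\equiv0$, and $\phi$ is optimal.

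(b) Let $E_a=E\cap\{\phi=a\}$. Then
\[
E_0=\{x:\ \phi(x+k\theta)=0\text{ and }\phi(-x-k\theta)=1\text{ for all }k\ge0\},
\]
and
\begin{equation}\label{e:sym}
E_0+\theta\subseteq E_0,\qquad E_0\cap(-E_0)=\emptyset,\qquad E_1\subseteq R_1E_0 .
\end{equation}
If $\phi$ is Lebesgue measurable, so is $E_0$. The first relation in~\eqref{e:sym} and ergodicity of the rotation show that $E_0$ has measure 0 or 1. The second excludes measure 1. By the third, $E$ is null. Statement (b) now follows from~\eqref{e:E}.

(c) If $\phi$ has the Baire property, so does $E_0$. Suppose that $E_0$ is not meager. Then it is comeager in an open arc. Finitely many translates of this arc by positive multiples of $\theta$ cover $\X$, so $E_0$ is comeager. Then $-E_0$ is also comeager, which contradicts~\eqref{e:sym}. Thus $E_0$ and $E$ are meager, and~\eqref{e:E} applies again.

(d) Choose $\varepsilon_n\downarrow0$ such that, for every $x$, one of the points $x,x+\theta,\ldots,x+n\theta$ lies in the arc $U_n=[-\varepsilon_n,\varepsilon_n]$. From any state, a suitable sequence of at most $2n$ reflections leads to $U_n$. Reflections that do not move the current point can be omitted. The expected total cost of waiting for one jump is at most 1. Once the process is in $U_n$, action 0 keeps it there. Since $m_\alpha=v_\alpha(0)=0$,
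\[
u_\alpha(x)\le2n+\frac{\max_{U_n}p}{1-\alpha}.
\]
By~\eqref{e:lambda}, it suffices to find $p$ with $p\le\lambda_n$ on $U_n$ for all $n\ge1$.

Take smooth functions $\chi_j:\X\to[0,1]$, $j\ge1$, each vanishing near $0$, such that the sets $\{\chi_j>0\}$ cover $\X\setminus\{0\}$. Choose $n_j$ such that $\chi_j=0$ on $U_n$ for $n>n_j$. Let $p=\sum_j\gamma_j\chi_j$, where $0<\gamma_j\le2^{-j}\lambda_{n_j}$ and $\gamma_j\|\chi_j\|_{C^j}\le2^{-j}$. This function is smooth, takes values in $[0,1]$, and vanishes only at $0$. Only the terms with $n_j\ge n$ contribute on $U_n$, and their sum is at most $\lambda_n$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{l:dst}}\label{app}

(a) Choose a set $B\subseteq Z$ in $\Sigma^0_\xi\setminus\Pi^0_\xi$; see~\cite[Theorem 22.4]{Kec}. Give rank 0 to the clopen sets. Give any other Borel set the least rank $\zeta\ge1$ such that it belongs to $\Sigma^0_\zeta$. Every set of positive rank is a countable union of complements of sets of smaller rank.

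Starting from $B$ and repeating this decomposition, we obtain sets $B_0=B,B_1,\ldots$ of ranks at most $\xi$ with the following property. Each $B_n$ either is clopen or equals $\bigcup_{m\in I_n}(Z\setminus B_m)$, where all the sets $B_m$, $m\in I_n$, have smaller rank than $B_n$. Put $b(z)=({\bf 1}_{B_n}(z))_{n\in\N}$. By induction on the rank, $y=b(z)$ if and only if, for all $n$,
\[
y_n=\begin{cases}{\bf 1}_{B_n}(z),&\text{if $B_n$ is clopen},\\ \sup_{m\in I_n}(1-y_m),&\text{otherwise}.\end{cases}
\]
Each of these equations defines a finite Boolean combination of open subsets of $Z\times Z$, and hence a $G_\delta$ set. So the graph of $b$ is $G_\delta$.

All the sets $B_n$ belong to $\Delta^0_{\xi+1}$, so $b$ is of class $\xi$. If it were of class $\zeta<\xi$, then $B$ would belong to $\Delta^0_{\zeta+1}\subseteq\Pi^0_\xi$, contrary to its choice.

(b) There are disjoint coanalytic sets $C_0,C_1\subseteq Z$ that cannot be separated by a Borel set; see~\cite[Section 35.A]{Kec}. Each analytic set $Z\setminus C_i$ is the projection of a $G_\delta$ set $G^i\subseteq Z\times Z$; see~\cite[Section 14.A]{Kec}. Let
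\[
G=\{(z,iy):\ i\in\{0,1\},\ (z,y)\in G^i\},
\]
where $iy$ is the sequence $y$ preceded by $i$. This is a $G_\delta$ set with projection $Z$, so it has a uniformization. The first letter of any uniformization equals 1 on $C_0$ and 0 on $C_1$. Hence no uniformization is Borel. \qed

\end{document}
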